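# Uniform Isolation of Network Epidemics under a Small Threshold: Optimality without a Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to keep an epidemic below an infection threshold with the least cumulative isolation, when the population has many groups and the disease has many stages. The model is time-invariant and strongly connected. One isolation rate, whose upper bound exceeds the initial growth rate, acts on all infected compartments. Suppose that the threshold is small and that the outbreak starts far below it, both in a sense that depends on the model. We prove that the unique optimal strategy is then to isolate only at the threshold, and just enough to stay there. This optimality is exact, and the strategy uses no model parameters. With sampled and delayed reports whose logarithmic error is at most $\nu$, a model-free controller remains feasible and asymptotically pays at most $e^{2\nu}$ times the optimal cost. This factor cannot be improved. A three-group example shows that smallness must depend on the model.

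## 1 Introduction

A basic task in epidemic mitigation is to respect a health-care capacity at the least cost. For one homogeneous SIR population the solution is known: wait until the capacity is reached, hold infections there until herd immunity, and stop. Acemoglu et al. [1] proved this for testing and isolation, where it is a most rapid approach path in the sense of [2]. Miclo, Spiro and Weibull [3] proved it for contact reduction and called it "filling the box". Later work treats bounded controls [4,5] and behavioral feedback [6], again in one population. Group heterogeneity and network effects are among the extensions left open in [3].

She, Xin, Sundaram and Paré [7] asked what becomes of the isolation strategy of [1] when the model must be learned from sampled, noisy data. They estimate the two SIR parameters and isolate at the rate required by the worst case, which secures feasibility at an additional cost. In practice the uncertainty goes well beyond two numbers, since the contact network and the stages of the disease are unknown too.

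For networks, the literature offers numerical optimal control [8], optimal static allocations [9,10], predictive control [11] and safety-critical control [12]. Feedback designs that need little or no model appear in [13–16]. To our knowledge, the problems of [1] and [3] have not been solved exactly on general networks, and no model-free strategy has been shown to approach their optimal cost there.

The obstacle is the loss of a scalar order. In one population, fewer infections always leave more susceptibles. In a network, an intervention also changes which groups are infected later, and a planner who knows the model might profit from this. We prove that no such profit exists when the threshold is small, which is the regime of interest in [1].

Our results concern strongly connected models with a uniform isolation rate whose upper bound exceeds the initial growth rate. The contributions are as follows.

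- For a sufficiently small threshold, and a seed sufficiently small relative to it, the threshold strategy is the unique optimal control (Theorem 1). This covers caps on prevalence, on incidence, and on several groups at once. It also solves the contact-reduction problem on SIR networks with a common removal rate, in the same regime (Corollary 1).
- In that regime we determine the optimal cost, and the additional cost of every feasible control, up to a bounded error (Theorem 2).
- We give a model-free controller for sampled, delayed and noisy reports. Its cost ratio is the best possible as the threshold tends to zero (Theorem 3).
- For a class of separable networks that includes proportionate mixing, with seeds distributed like new infections, the threshold strategy is optimal for every cap on total prevalence (Theorem 4). In general, a model-dependent smallness condition is needed (Proposition 1).

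Section 2 states the problems, and Section 3 collects estimates on the controlled dynamics. Section 4 solves the optimal control problem. Section 5 treats imperfect data, and Section 6 treats thresholds that are not small.

### Notation

Inequalities between vectors or matrices are entrywise. We write $|\cdot|$ for the $\ell^1$ norm, $\mathbf 1$ for the all-ones vector, $\Sigma$ for the probability simplex in $\mathbb R^n$, and $a^+=\max\{a,0\}$. A matrix is Metzler if its off-diagonal entries are nonnegative.

The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend on the model, but never on the threshold, the seed, the control or the time. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2 Problem Formulation

### 2.1 Isolation on a Network

Let $s\in\mathbb R^m$ list the susceptible groups and $x\in\mathbb R^n$ the infected compartments. We consider

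$$
\dot s=-\operatorname{diag}(s)Bx,\qquad \dot x=P\operatorname{diag}(s)Bx-Vx-u(t)x, \tag{1}
$$

with $s(0)=s^0>0$ and a nonzero seed $x(0)=x^0\ge0$. The matrix $B$ contains transmission rates, $P$ assigns new infections to compartments, and $V$ describes progression and removal, as in [17]. As in [7], the isolation rate $u$ comes from testing the whole population uniformly at random. Network SIR models, SEIR models, and models with asymptomatic or Erlang stages have this form, provided that every infected stage is equally detectable.

Set $w_i=\log(s_i^0/s_i)$ and $A(w)=P\operatorname{diag}(s)B-V$. Let $\lambda(w)$ be the spectral abscissa of $A(w)$, and let $\lambda_0=\lambda(0)$. Herd immunity means $\lambda(w)\le0$.

**Assumption 1.** The matrices $B$ and $P$ are nonnegative, $B$ has no zero row, and the columns of $P$ sum to one. The matrix $-V$ is Metzler and Hurwitz, and $A(0)$ is irreducible. The upper bound $\bar u$ on the isolation rate satisfies $0<\lambda_0<\bar u$.

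This assumption holds throughout. The constrained quantity is the *load*

$$
I=\ell(w,x)=\max_j\big(a_j^\top x+b_j^\top\operatorname{diag}(s)Bx\big), \tag{2}
$$

where the maximum is over finitely many nonzero pairs $(a_j,b_j)\ge0$, which we call caps. Examples are total prevalence, total incidence, and the largest regional prevalence. By the *model* we mean $(s^0,B,P,V,\ell,\bar u)$.

### 2.2 Optimal Control Problem

Let $\varepsilon\in(0,1]$ be the threshold, and assume that $|x^0|\le\varepsilon$ and $I(0)\le\varepsilon$. The problem is

$$
\min_u\ J(u)=\int_0^\infty u\,dt\quad\text{subject to}\quad I(t)\le\varepsilon,\quad 0\le u(t)\le\bar u. \tag{3}
$$

A measurable control satisfying these constraints is called feasible.

Put $U(t)=\int_0^tu$, $X=e^Ux$ and $Y=\log\ell(w,X)=\log I+U$. Then

$$
\dot X=A(w)X,\qquad \dot w=e^{-U}BX. \tag{4}
$$

Since $U$ is nondecreasing, every feasible control satisfies

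$$
U(t)\ge\max_{r\le t}\,(Y(r)-\log\varepsilon)^+. \tag{5}
$$

**Definition 1 (Threshold Strategy).** The threshold strategy $u^*=\dot U^*$ is defined by equality in (5) along its own trajectory. Quantities on this trajectory carry a star, and $J^*=J(u^*)$.

This is Skorokhod's reflection [18]. The factor
$$
e^{-U^*(t)}=\varepsilon\big/\max\{\varepsilon,\ \max_{r\le t}\ell(w^*(r),X^*(r))\}
$$
is a locally Lipschitz function of the past path. Picard iteration and the linear growth of $X$ therefore give a unique global solution, which depends continuously on the data over bounded intervals.

The function $U^*$ is locally Lipschitz and increases only when $I^*=\varepsilon$. We have $I^*\le\varepsilon$ always, and $0\le u^*\le(\dot Y^*)^+$ almost everywhere. The rule involves only the observed load and the past control.

Inequality (5) does not make $u^*$ optimal, because $Y$ itself depends on the control.

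### 2.3 Problem Statement

**Problem 1 (Optimality).** Can knowledge of the model improve on the threshold strategy?

**Problem 2 (Cost).** What is the optimal cost, and how much more does another feasible control pay?

**Problem 3 (Imperfect Data).** How much optimality must be given up when the model is unknown and the load is reported at discrete times, late and with error?

## 3 Spreading Behavior under Isolation

We begin with three order properties. The third uses the classical monotonicity of Kermack–McKendrick models in cumulative variables. Write $N=|x|$.

**Lemma 1.** The following hold, even without irreducibility.

(a) Under every control, $0\le w\le w^{\max}:=BV^{-1}(\mathbf 1+Ps^0)$ and $\int_0^\infty N\le C$.

(b) If two trajectories from the same initial state satisfy $w\le\tilde w$ on $[0,T]$, then $X\ge\tilde X$ and $Y\ge\tilde Y$ there.

(c) If $\tilde w$ is the uncontrolled trajectory, then $w\le\tilde w$ at all times, under every control.

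*Proof.* Let $y(t)=\int_0^tx$. Then $w=By$ and

$$
\dot y=G(y)-\int_0^tux,\qquad G(y)=x^0+P\operatorname{diag}(s^0)(\mathbf 1-e^{-By})-Vy, \tag{6}
$$

with the exponential taken entrywise. Since $\dot y\ge0$, we have $Vy\le x^0+Ps^0$. As $V^{-1}\ge0$, this proves (a).

Part (b) follows because $A(w)\ge A(\tilde w)$ are Metzler, and $\ell$ is nonincreasing in $w$ and nondecreasing in $x$. The Jacobian of $G$ is the Metzler matrix $A(By)$, so (c) follows from the comparison theorem for cooperative systems [19]. ∎

Let $\Omega=\{w:-\mathbf 1\le w\le w^{\max}\}$, and let $v(w)\in\Sigma$ be the Perron eigenvector of $A(w)$. Both $v$ and $\lambda$ are smooth. If $\pi>0$ is the left Perron eigenvector, then

$$
\frac{\partial\lambda}{\partial w_i}=-\frac{(P^\top\pi)_i\,s_i\,(Bv)_i}{\pi^\top v}\le-c\qquad\text{on }\Omega. \tag{7}
$$

The infection profile $p=x/N$ satisfies

$$
\dot p=F(w,p):=A(w)p-(\mathbf 1^\top A(w)p)\,p,\qquad \dot w=I\,g(w,p), \tag{8}
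$$

where $g(w,p)=Bp/\ell(w,p)$. The control does not appear in $F$, and $F(w,v(w))=0$. The next lemma shows that the profile forgets perturbations.

**Lemma 2.** There are $\kappa\in(0,\lambda_0/2]$ and a compact convex set $\Sigma_0\subset\Sigma$ of positive vectors, containing $v(\Omega)$, with the following properties. Along every trajectory, $p(t)\in\Sigma_0$ for $t\ge1$. For every Lipschitz path $\tilde p$ in $\Sigma$ and all $t\ge t_0$,

$$
|p(t)-\tilde p(t)|\le Ce^{-\kappa(t-t_0)}|p(t_0)-\tilde p(t_0)|+C\int_{t_0}^te^{-\kappa(t-r)}\big|\dot{\tilde p}-F(w,\tilde p)\big|\,dr. \tag{9}
$$

*Proof.* The transition matrix $\Phi(t,r)$ of $A(w(t))$ lies between $e^{(t-r)A(w^{\max})}$ and $e^{(t-r)A(0)}$. By irreducibility, its entries lie in $[c,C]$ when $1\le t-r\le2$.

The flow of the profile equation is $\Pi_{t,r}(p)=\Phi(t,r)p/|\Phi(t,r)p|$. It is $C$-Lipschitz on $\Sigma$ for $t-r\le2$, and it maps $\Sigma$ into a set $\Sigma_0$ as in the statement for $t-r\ge1$.

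By Birkhoff's theorem [20], matrices with entries in $[c,C]$ contract Hilbert's projective metric by a common factor less than one. On $\Sigma_0$ this metric is equivalent to the norm. Hence $\Pi_{t,r}$ is $Ce^{-\kappa(t-r)}$-Lipschitz on $\Sigma$. We obtain (9) by integrating the identity
$$
\tfrac{d}{dr}\Pi_{t,r}(\tilde p(r))=D\Pi_{t,r}(\tilde p)\,[\dot{\tilde p}-F(w,\tilde p)],
$$
which is Alekseev's variation-of-constants formula. ∎

On $\Omega\times\Sigma_0$, the functions $\log\ell$ and $g$ are bounded and Lipschitz, and $g\ge c\mathbf 1$. In particular $I\asymp N$ for $t\ge1$.

**Lemma 3.** Suppose that $|x^0|\le a$ and $I\le a$ on $[0,T]$. Then, on $[0,T]$,

$$
N+|\dot w|\le Ca,\qquad |p-v(w)|+|\dot p|\le C(e^{-\kappa t}+a). \tag{10}
$$

For a constant $C_0$ and almost every $t\in[1,T]$,

$$
|\dot Y-\lambda(w)|\le C_0(e^{-\kappa t}+a). \tag{11}
$$

*Proof.* We have $N\le C|x^0|$ on $[0,1]$ and $N\le CI$ afterwards, which gives the first bound. For the second, apply (9) with $\tilde p=v(w)$ and use $|\dot p|\le C|p-v(w)|$. Finally, $Y=\log|X|+\log\ell(w,p)$, so $\dot Y=\mathbf 1^\top A(w)p+O(|\dot w|+|\dot p|)$. This gives (11). ∎

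## 4 Optimal Control of Epidemic Spread

In this section and the next we assume

$$
0<\varepsilon\le\delta,\qquad 0<|x^0|\le\delta\varepsilon, \tag{12}
$$

where $\delta>0$ is sufficiently small in terms of the model. The seed may be placed in any compartments.

### 4.1 Feasibility of the Threshold Strategy

**Lemma 4.** The threshold strategy is feasible. There are times $1\le t_b<t_c<t_e$ with the following properties.

(a) On $[0,t_b]$ we have $U^*=0$, $N^*(t)\asymp\varepsilon e^{-\lambda_0(t_b-t)}$ and $|w^*|\le C\varepsilon$. The quantity $\eta:=\varepsilon+e^{-\kappa t_b}$ tends to zero uniformly as $\delta\to0$.

(b) On $[t_b,t_c]$ we have $I^*=\varepsilon$ and $\dot Y^*>0$. Also, $t_c-t_b\asymp1/\varepsilon$.

(c) On $[t_c,t_e]$ we have $I^*\ge\varepsilon/2$. Also, $t_e-t_c\le C$.

(d) From $t_e$ on, $\lambda(w^*)<0$, $\dot Y^*<0$ and $u^*=0$.

*Proof.* Let $t_b$ be the first time the uncontrolled load equals $\varepsilon$, and set $E(t)=|x^0|e^{\lambda_0t}$. Without control, $x\le e^{tA(0)}x^0$, so $N+I+|w|\le CE$. Hence $t_b\ge\lambda_0^{-1}\log(c/\delta)$.

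Lemma 3 with $a=CE(t)$ gives $\frac d{dt}\log N=\lambda_0+O(E+e^{-\kappa t})$. Thus $N\asymp E$ as long as $E\le1$. It follows that $t_b<\infty$ and $E(t_b)\asymp\varepsilon$, which proves (a).

Let $t_c$ be the first time that $\lambda(w^*)=3C_0\varepsilon$. Since $|\dot w^*|\le C\varepsilon$, we have $\lambda(w^*)\ge\lambda_0/2$ on $[t_b,t_b+c/\varepsilon]$. There $\dot Y^*\ge\lambda_0/2-C_0\eta>0$. At later times $e^{-\kappa t}\le\varepsilon$, so

$$
|\dot Y^*-\lambda(w^*)|\le2C_0\varepsilon. \tag{13}
$$

Hence $\dot Y^*>0$ and $I^*=\varepsilon$ until $t_c$. By (7) and (8), $\frac d{dt}\lambda(w^*)\le-cI^*$. This gives $t_c-t_b\le C/\varepsilon$ and proves (b).

For fixed $M$, (13) gives $|\dot Y^*|\le C(1+M)\varepsilon$ on $[t_c,t_c+M]$. So $I^*\ge\varepsilon/2$ there when $\delta$ is small, and $\lambda(w^*(t_c+M))\le(3C_0-cM/2)\varepsilon$. Choose $M$ to make this at most $-3C_0\varepsilon$, and set $t_e=t_c+M$. Then (c) holds, and (d) follows from (13).

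Finally, $u^*\le\lambda_0+C_0\eta<\bar u$. ∎

### 4.2 Optimality of the Threshold Strategy

**Theorem 1.** For every model satisfying Assumption 1 there is $\delta>0$ such that the following hold under (12).

(i) Every feasible control satisfies $U(t)\ge U^*(t)$ for all $t\ge0$. The threshold strategy is the unique solution of (3), up to null sets.

(ii) No feasible control reaches herd immunity before the threshold strategy does.

(iii) If (2) has a single cap, then there is a time $t_h$ such that $u^*=0$ before $t_b$, $u^*=\dot Y^*>0$ and $I^*=\varepsilon$ on $(t_b,t_h)$, and $u^*=0$ after $t_h$.

The idea is to compare a competing trajectory with a *delayed* copy of the threshold trajectory. If unused capacity puts the competitor $d$ time units behind, it has of order $\varepsilon d$ more susceptibles in every group. Its distance from the delayed copy turns out to be only $O(\eta\varepsilon d)$. Both effects are proportional to $d$, and so the conclusion is exact.

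*Proof.* Fix a feasible control. Put $z=w^*-w$ and $\Delta(t)=\max_{r\le t}|z(r)|$. By Lemma 1(c), $z\ge0$ on $[0,t_b]$. By (9) with $\tilde p=p^*$,

$$
|p(t)-p^*(t)|\le C\Delta(t). \tag{14}
$$

With $\Phi$ the transition matrix of $A(w)$, we also have

$$
X(t)-X^*(t)=\int_0^t\Phi(t,r)\,[A(w)-A(w^*)]\,X^*\,dr. \tag{15}
$$

Steps 1–3 construct a continuous nondecreasing function $\mu\ge0$ on $[t_b,t_e]$ such that

$$
z(t)\ge c\,\mu(t)\mathbf 1,\qquad \Delta(t)\le C\mu(t). \tag{16}
$$

**Step 1: the growth phase.** On $[0,t_b]$, let $\chi=1-e^{-U}$ and $D(t)=\int_0^t\chi N^*$. The function $\chi$ is nondecreasing. By (4),
$$
\dot z=\chi BX^*-e^{-U}B(X-X^*).
$$
Since $|\Phi(t,r)|\le Ce^{\lambda_0(t-r)}$, equation (15) and Lemma 4(a) give $|X-X^*|(t)\le CN^*(t)\int_0^t|z|$. Therefore
$$
\Big|z(t)-\int_0^t\chi BX^*\Big|\le(\mathcal T|z|)(t),\qquad (\mathcal Tf)(t):=C\int_0^tN^*(r)\Big(\int_0^rf\Big)dr.
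$$

The monotonicity of $\chi$ and Lemma 4(a) give $\int_0^rD\le C\chi(r)N^*(r)\le C\varepsilon\chi(r)$. Hence $\mathcal TD\le C\varepsilon D$. The Volterra operator $\mathcal T$ is positive, and $\mathcal T^k|z|\to0$. Iterating $|z|\le CD+\mathcal T|z|$ thus yields
$$
\Delta(t)\le CD(t),\qquad z(t)=\int_0^t\chi N^*Bp^*+O(\varepsilon D(t)).
$$

On this interval $|p^*-v(0)|\le C(e^{-\kappa t}+\varepsilon)$. As $\chi$ is nondecreasing and $e^{-\kappa t}$ is decreasing, Chebyshev's integral inequality for the measure $N^*dt$ gives
$$
\int_0^{t_b}\chi e^{-\kappa t}N^*\le D(t_b)\,\frac{\int_0^{t_b}e^{-\kappa t}N^*}{\int_0^{t_b}N^*}\le Ce^{-\kappa t_b}D(t_b).
$$
Hence $z(t_b)=D(t_b)(Bv(0)+O(\eta))$.

Write $(w_b,p_b)=(w^*(t_b),p^*(t_b))$, and define the initial delay $d_0=D(t_b)\ell(w_b,p_b)/\varepsilon$. Then $d_0\le C$. Since $|p_b-v(0)|\le C\eta$, we have shown that

$$
z(t_b)=\varepsilon d_0\big(g(w_b,p_b)+O(\eta)\big),\qquad \Delta(t_b)\le C\varepsilon d_0. \tag{17}
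$$

**Step 2: the plateau.** For $t\in[t_b,t_c]$ define
$$
d(t)=d_0+\int_{t_b}^t(1-I/\varepsilon),\qquad \theta(t)=t-d(t).
$$
By feasibility $d$ is nondecreasing, and $\dot\theta=I/\varepsilon$.

Define a reference path $(\hat w,\hat p)$ on $[t_b-d_0,t_c]$ as follows. On $[t_b,t_c]$ it equals $(w^*,p^*)$. Before $t_b$, set $\hat p=p_b$ and solve $\hat w'=\varepsilon g(\hat w,p_b)$ backwards from $w_b$. On that initial part $|\hat w|\le C\varepsilon$. By (10), on the whole interval
$$
\hat w'=\varepsilon g(\hat w,\hat p),\qquad |F(\hat w,\hat p)|\le C\eta.
$$

Let $e(t)=w(t)-\hat w(\theta(t))$ and $\tilde p(t)=\hat p(\theta(t))$. By (14) and (17),
$$
|e(t_b)|\le C\eta\varepsilon d_0,\qquad |p(t_b)-\tilde p(t_b)|\le C\varepsilon d_0.
$$
The choice of $\theta$ gives $\dot e=I\,[g(w,p)-g(\hat w(\theta),\tilde p)]$, and therefore

$$
|\dot e|\le C\varepsilon\,(|e|+|p-\tilde p|). \tag{18}
$$

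When $\theta>t_b$ we have $\dot{\tilde p}=(1-\dot d)F(\hat w(\theta),\tilde p)$. When $\theta<t_b$ we have $\dot{\tilde p}=0$. Consequently, almost everywhere,
$$
\big|\dot{\tilde p}-F(w,\tilde p)\big|\le C|e|+C\eta\,\big(\dot d+\mathbb 1_{\{\theta<t_b\}}\big).
$$
If $r\le t$ and $\theta(r)<t_b$, then $r-t_b<d(t)$. So the last bracket has integral at most $2d(t)$ over $[t_b,t]$. Integrating (9) in time now gives
$$
\int_{t_b}^t|p-\tilde p|\le C\eta\,d(t)+C\int_{t_b}^t|e|.
$$

Substituting this into the integral of (18), we obtain
$$
|e(t)|\le C\eta\varepsilon\,d(t)+C\varepsilon\int_{t_b}^t|e|.
$$
Since $d$ is nondecreasing and $t_c-t_b\le C/\varepsilon$, Grönwall's inequality gives $|e(t)|\le C\eta\varepsilon d(t)$. On the other hand,
$$
z(t)=\varepsilon\int_{t-d(t)}^tg(\hat w,\hat p)\,dr-e(t),\qquad c\mathbf 1\le g\le C\mathbf 1.
$$
For small $\eta$, this and (17) prove (16) on $[t_b,t_c]$ with $\mu=\varepsilon d$.

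**Step 3: the release.** With several caps, the threshold trajectory may leave the boundary and return during $[t_c,t_e]$. On this interval define
$$
\mu(t)=\mu(t_c)+\int_{t_c}^t(I^*-I)^+.
$$
Given $t$, let $r\in[t_c,t]$ be the last time at which $I^*=\varepsilon$. Then $U^*$ is constant on $[r,t]$. We have
$$
Y(t)-Y(r)=\int_r^t\mathbf 1^\top A(w)p+\big[\log\ell(w,p)\big]_r^t.
$$
By (14) and $t-r\le C$, this differs from $Y^*(t)-Y^*(r)$ by at most $C\Delta(t)$. Hence
$$
I(t)\le\varepsilon e^{Y(t)-Y(r)}\le I^*(t)e^{C\Delta(t)}.
$$

As $\Delta$ is bounded, it follows that $(I-I^*)^+\le C\varepsilon\Delta$. By (8) and (14),
$$
\dot z=(I^*-I)^+g(w^*,p^*)+O(\varepsilon\Delta).
$$
Integration gives $\Delta\le C\mu+C\varepsilon\Delta$ and $z\ge(c\mu-C\varepsilon\Delta)\mathbf 1$. For small $\varepsilon$ these imply (16) on $[t_c,t_e]$.

**Step 4: optimality and uniqueness.** We now know that $w\le w^*$ on $[0,t_e]$. Together with Lemma 4(d), this proves (ii). By Lemma 1(b), $Y\ge Y^*$ on $[0,t_e]$, so (5) gives $U\ge U^*$ there. After $t_e$ the function $U^*$ is constant, so $U\ge U^*$ at all times.

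Let $t_h\in[t_c,t_e]$ be the first time that $U^*=J^*$. Then $Y^*(t_h)-\log\varepsilon=J^*$.

Suppose that $\mu(t_h)>0$. Then $z>0$ on an interval ending at $t_h$. Since $\Phi(t,r)>0$ for $t>r$, equation (15) gives $X(t_h)>X^*(t_h)$ in every entry. Thus $Y(t_h)>Y^*(t_h)$ and $J(u)>J^*$.

Suppose instead that $\mu(t_h)=0$. Then $w=w^*$ on $[0,t_h]$ by (16), and (4) gives $X=X^*$ and $U=U^*$ there. So $J(u)=J^*$ only if $u=u^*$ almost everywhere. This proves (i).

**Step 5: three stages.** Assume a single cap, so that $\ell$ is smooth and linear in $x$. We drop the stars. By Lemma 4, it suffices to show that $\ddot Y<0$ almost everywhere on $[t_c,t_e]$.

On $[t_c-\varepsilon^{-1/2},t_e]$, the quantities $\dot w$, $\dot p$ and $p-v(w)$ are $O(\varepsilon)$, and $\dot Y=O(\varepsilon^{1/2})$. Thus $\dot I$ and $\ddot w$ are $O(\varepsilon^{3/2})$.

Set $\zeta=\dot p-Dv(w)\dot w$. Differentiating $F(w,v(w))=0$ shows that $F_w+F_pDv=O(\varepsilon)$ at $(w,p)$. Hence $\dot\zeta=F_p\zeta+O(\varepsilon^{3/2})$. This equation evolves in the tangent space of $\Sigma$, where its propagator is $D\Pi_{t,r}$, of norm at most $Ce^{-\kappa(t-r)}$. So $\zeta=O(\varepsilon^{3/2})$ on $[t_c,t_e]$.

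Now $\dot Y=\Gamma(w,p)+\partial_w\log\ell(w,p)\,\dot w$, where $\Gamma(w,p)=\ell(w,A(w)p)/\ell(w,p)$. Since $\Gamma(w,v(w))=\lambda(w)$, differentiation gives
$$
\ddot Y=\nabla\lambda(w)^\top\dot w+O(\varepsilon^{3/2}).
$$
By (7) and Lemma 4(c), this is at most $-c\varepsilon$. ∎

Theorem 1 answers Problem 1: under (12), full knowledge of the network, the stages and the state brings no advantage. Since $U^*$ is smallest at every time, the same strategy is also optimal under any discount rate.

### 4.3 Contact Reduction

A change of time transfers the result to the lockdown problem of [3].

**Corollary 1.** Consider the network SIR model
$$
\dot s=-(1-\alpha)\operatorname{diag}(s)Bx,\qquad \dot x=(1-\alpha)\operatorname{diag}(s)Bx-\gamma x,
$$
with $B\ge0$ irreducible, $\gamma>0$, $R_0=1+\lambda_0/\gamma>1$, and caps on prevalence only (all $b_j=0$). Let $0\le\alpha(t)\le\bar\alpha$, where $1-1/R_0<\bar\alpha<1$.

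Under (12), the problem of minimizing $\int_0^\infty\alpha\,dt$ subject to $I\le\varepsilon$ has a unique solution. It acts only when $I=\varepsilon$, and just enough to keep $I$ there. For $I=|x|$, it equals $1-\gamma\varepsilon/(s^\top Bx)$ on one interval and vanishes elsewhere.

*Proof.* Put $dt'=(1-\alpha)dt$ and $u=\gamma\alpha/(1-\alpha)$. In the time $t'$ the system is (1), with $\bar u=\gamma\bar\alpha/(1-\bar\alpha)>\lambda_0$. This is a bijection between feasible controls, and $u\,dt'=\gamma\alpha\,dt$. Theorem 1 applies. ∎

### 4.4 Control Cost

By Lemma 3, the profile stays near $v(w)$ while $w$ moves slowly. As usual in singular perturbation theory, this leads to a reduced equation. Define

$$
\omega'(\tau)=g\big(\omega,v(\omega)\big),\quad \omega(0)=0,\qquad K=\int_0^{\tau_h}\lambda(\omega(\tau))\,d\tau, \tag{19}
$$

where $\tau_h$ is the first zero of $\lambda(\omega)$.

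This zero exists. While $\lambda(\omega)\ge0$ we have $Vv\le P\operatorname{diag}(s)Bv$. Dividing by $\ell(\omega,v)$ and integrating gives $\omega\le BV^{-1}Ps^0$. So $\omega$ stays in $\Omega$, where $\lambda(\omega)$ decreases at a rate of at least $c$.

The constant $K>0$ depends only on the model. For a single SIR population with a prevalence cap, $K=s^0-(\gamma/\beta)(1+\log(\beta s^0/\gamma))$.

**Theorem 2.** Whenever $|x^0|\le\varepsilon\le1$, every feasible control satisfies $\int_0^\infty uI\le K+C\varepsilon$. If its cost is finite, then also $\int_0^\infty uI\ge K-C\varepsilon$. Consequently, under (12), every feasible control of finite cost satisfies

$$
J^*=\frac K\varepsilon+O(1),\qquad J(u)-J^*=\int_0^\infty u\Big(1-\frac I\varepsilon\Big)dt+O(1). \tag{20}
$$

*Proof.* On $[0,1]$ we have $I\le C\varepsilon e^{-U}$, so $\int_0^1uI\le C\varepsilon$. Afterwards $uI=\dot YI-\dot I$. By (11) and $\int_0^\infty I\le C$,

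$$
\int_0^TuI=\int_1^T\lambda(w)I+O(\varepsilon),\qquad T\ge1. \tag{21}
$$

Let $\tau(t)=\int_1^tI$. While $\tau\le\tau_h$, equations (8) and (10) give
$$
\Big|\frac d{dt}\big(w-\omega(\tau)\big)\Big|\le CI\big(|w-\omega(\tau)|+e^{-\kappa t}+\varepsilon\big).
$$
Since $|w(1)|\le C\varepsilon$, Grönwall's inequality yields $|w-\omega(\tau)|\le C\varepsilon$. Thus, if $\tau(T)\le\tau_h$, the right side of (21) equals $\int_0^{\tau(T)}\lambda(\omega)+O(\varepsilon)$.

After $\tau$ reaches $\tau_h$ we have $\lambda(w)\le C\varepsilon$, so later times add at most $C\varepsilon$. This proves the upper bound. It also proves the lower bound if $\tau$ reaches $\tau_h$.

Suppose that it does not, and that $J(u)<\infty$. Then $x(t)\ge e^{-J(u)}e^{tA(w(\infty))}x^0$, so feasibility forces $\lambda(w(\infty))\le0$. Hence $\lambda(\omega)\le C\varepsilon$ on $[\tau(\infty),\tau_h]$, and the lower bound follows again.

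Finally, $u^*I^*=\varepsilon u^*$, which gives (20). ∎

Theorem 2 answers Problem 2. All feasible controls of finite cost have nearly the same value of $\int uI$. Up to a bounded error, additional cost arises only from isolating while capacity is unused.

**Remark 1.** The condition $\bar u>\lambda_0$ is necessary, apart from the case of equality. If $\bar u<\lambda_0$, a feasible control must have $\lambda(w(\infty))\le\bar u$. At the time $T$ when $\lambda(w)=(\lambda_0+\bar u)/2$, we then have $\int_1^T(\lambda(w)-\bar u)I\ge c$. This contradicts (21) for small $\varepsilon$.

**Remark 2.** Overestimating parameters can be very expensive at small thresholds. Between its switching times, the strategy analyzed in [7] applies the rate $\hat\beta_{\max}\hat S_{\max}-\hat\gamma_{\min}$. Suppose that $b=\gamma-\hat\gamma_{\min}>0$. Then $\dot I\le-bI$ during that stage, so $S$ falls by at most the factor $e^{-\beta\varepsilon/b}$. If this is too little to reach herd immunity, the rate stays above $b$ forever and the cost is infinite.

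## 5 Control without a Model

We now suppose that only the load is reported, at times $jh$. The report $\hat I_j$ arrives $q\ge0$ sampling periods late and satisfies
$$
|\log\hat I_j-\log I(jh)|\le\nu.
$$
The errors are otherwise arbitrary. The controller knows only $\varepsilon$, $\bar u$, $h$, $q$ and $\nu$. In this section, $\delta$ and all constants may also depend on $h$, $q$ and $\nu$.

Our controller extrapolates $Y$ and applies the threshold rule to an upper estimate. Estimating a local growth rate in place of a model is in the spirit of [14,16].

**Definition 2 (Sampled Strategy).** Set $W=\lceil\varepsilon^{-1/2}\rceil$, $\rho=\varepsilon^{1/2}\log(1/\varepsilon)$, $k_0=2W+q$ and $\hat Y_j=\log\hat I_j+U(jh)$. On $[kh,(k+1)h)$ apply a constant rate $u_k$, chosen as follows.

1. For $k<k_0$, take $u_k=\bar u$.
2. For $k\ge k_0$, compute $Z_k=\hat Y_{k-q}+\frac{q+1}{W}(\hat Y_{k-q}-\hat Y_{k-q-W})$. Take for $u_k$ the point of $[0,\bar u]$ nearest to $\big(Z_k+\nu+\rho-\log\varepsilon-U(kh)\big)/h$.

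**Theorem 3.** Let a model $\mathcal M$ satisfy Assumption 1, and let (12) hold with $\delta$ sufficiently small.

(i) For all admissible errors, the sampled strategy is feasible and $J(u)\le(e^{2\nu}+C\rho)J^*$.

(ii) Let $\mathcal M'$ be obtained by multiplying $s^0$ and the seed by $e^{-2\nu}$, and $B$ by $e^{2\nu}$. Consider any deterministic controller, driven by the reports, that is feasible on $\mathcal M$ for all admissible errors. On $\mathcal M'$, for some admissible errors, it pays at least $e^{2\nu}-C\varepsilon$ times the optimal cost of $\mathcal M'$.

*Proof.* Write $I_k=I(kh)$. We show by induction on $k\ge k_0$ that $I\le\varepsilon$ on $[0,kh]$ and $I_k\le\varepsilon e^{-\rho/2}$. Up to time $k_0h$ we have $u=\bar u>\lambda_0$, so $I\le C|x^0|\le C\delta\varepsilon$. This gives the case $k=k_0$.

Assume the claim for $k$. Then $I\le C\varepsilon$ up to time $(k+1)h$. By Lemma 3, $\dot Y=\lambda(w)+O(\varepsilon)$ and $\dot w=O(\varepsilon)$ on $[Wh,(k+1)h]$. This has two consequences.

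First, on $[kh,(k+1)h]$ the function $\log I$ lies within $C\varepsilon$ of its linear interpolant. Second, $\dot Y$ varies by at most $C\varepsilon W$ on $[(k-q-W)h,(k+1)h]$. Hence

$$
|Z_k-Y((k+1)h)|\le\nu+\frac{2\nu(q+1)}W+C\varepsilon W\le\nu+\frac\rho2. \tag{22}
$$

If $u_k<\bar u$, then $U((k+1)h)\ge Z_k+\nu+\rho-\log\varepsilon$, and (22) gives $I_{k+1}\le\varepsilon e^{-\rho/2}$. If $u_k=\bar u$, then $I_{k+1}\le I_k$, because $\dot Y\le\lambda_0+C\varepsilon<\bar u$. The interpolation bound completes the induction.

For the cost, call an index $k\ge k_0$ active if $u_k>0$. For such an index $U((k+1)h)\le Z_k+\nu+\rho-\log\varepsilon$, so (22) gives
$$
I_{k+1}\ge\varepsilon e^{-2\nu-3\rho/2}.
$$
Let $j<k$ be consecutive active indices. If $\lambda(w(kh))\ge2C_0\varepsilon$, then on $[(j+1)h,kh]$ the function $Y$ is nondecreasing and $U$ is constant, so $I_k\ge I_{j+1}$. Otherwise $\dot Y\le4C_0\varepsilon$ after time $kh$, so $I_k\ge e^{-C\varepsilon}I_{k+1}$.

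In both cases $I\ge\varepsilon e^{-2\nu-2\rho}$ throughout $[kh,(k+1)h]$. This covers every active interval but the first. By the upper bound in Theorem 2,
$$
J(u)\le\bar uh(k_0+1)+e^{2\nu+2\rho}(K/\varepsilon+C).
$$
Together with (20), this proves (i).

For (ii), note that under a common input the two models have the same path $w$, and $I'=e^{-2\nu}I$. The reports $e^{-\nu}I(jh)=e^{\nu}I'(jh)$ are admissible for both, so the controller applies the same input to both. Feasibility on $\mathcal M$ forces $I'\le e^{-2\nu}\varepsilon$.

Theorem 2, applied to $\mathcal M'$ with this smaller threshold, gives $J(u)\ge e^{2\nu}K'/\varepsilon-C$. The optimal cost of $\mathcal M'$ at threshold $\varepsilon$ is $K'/\varepsilon+O(1)$, and (ii) follows. ∎

Theorem 3 answers Problem 3. As $\varepsilon\to0$, ignorance of the model, a fixed sampling period and a fixed delay add nothing to the leading-order cost. The reporting error contributes the factor $e^{2\nu}$, which is unavoidable even when only two models are possible.

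## 6 Thresholds That Are Not Small

### 6.1 Separable Mixing

For one standard family of networks, condition (12) can be removed. Consider the network SIR model with a common removal rate $\gamma$ and $B=\phi\psi^\top$. Here $\phi>0$ lists susceptibilities and $\psi>0$ lists infectivities. Proportionate mixing is the case in which $\phi$ and $\psi$ are parallel.

**Theorem 4.** Suppose that $(\phi_i-\phi_j)(\psi_i-\psi_j)\ge0$ for all $i,j$, that $I=|x|$, and that $x^0$ is proportional to $\operatorname{diag}(s^0)\phi$. Then, for every threshold $\varepsilon\ge|x^0|$, the threshold strategy is feasible and every feasible control satisfies $U\ge U^*$.

*Proof.* Put $Q=\psi^\top x$, $y=\int_0^tQ$ and $R=I/Q$. Then $s_i=s_i^0e^{-\phi_iy}$. Define
$$
f_1(y)=\sum_i\phi_is_i,\qquad f_2(y)=\sum_i\phi_i\psi_is_i,\qquad f=f_1/f_2.
$$
The derivative of $1/f$ is minus the covariance of $\phi$ and $\psi$ under the weights $\phi_is_i/f_1$. So $f$ is nondecreasing.

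As in the phase-plane analysis of [3], we replace time by a state variable, here $y$. This gives
$$
Q'=f_2-\gamma-u,\qquad R'=f_2\,(f-R)/Q,\qquad R(0)=f(0).
$$
Hence $f(0)\le R\le f$ under every control. Thus $\dot Y=f_1/R-\gamma\le f_2(0)-\gamma=\lambda_0$, and $u^*$ is feasible.

Fix a feasible control and a compact interval $[0,\bar y]$ covered by both trajectories. The constants below may depend on these choices. Let $H(y)=\max_{[0,y]}(R^*-R)^+$.

Where $I^*=\varepsilon$, we have $Q-Q^*\le\varepsilon(1/R-1/R^*)\le CH$. Where $I^*<\varepsilon$, we have $(Q-Q^*)'=-u\le0$. Since $Q(0)=Q^*(0)$, it follows that $Q-Q^*\le CH$ throughout. Also,
$$
(R^*-R)'=-\frac{f_2}{Q}(R^*-R)+f_2(f-R^*)\frac{Q-Q^*}{QQ^*}.
$$
As $f\ge R^*$, this gives $H(y)\le C\int_0^yH$. Therefore $H=0$ and $Q\le Q^*$.

The time needed to reach $y$ is $\int_0^ydy/Q$. So $y(t)\le y^*(t)$, and hence $w\le w^*$, at all times. Lemma 1(b) and (5) finish the proof. ∎

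### 6.2 A Counterexample

In general, isolating early can pay by keeping two later waves apart. A failure of the threshold strategy through a different mechanism, behavioral feedback in one population, is shown numerically in [6].

**Proposition 1.** For every $\delta>0$ there is a three-group SIR model with $B>0$ and $I=|x|$, satisfying Assumption 1, together with a threshold and a seed satisfying (12), for which the threshold strategy is feasible but not optimal.

*Proof.* Multiplying $s$, $x$ and $\varepsilon$ by a constant, and dividing $B$ by it, leaves the problem unchanged. We may therefore work with threshold $1$ and rescale at the end. We start with uncoupled groups,
$$
\dot s_i=-\beta_is_ix_i,\qquad \dot x_i=\big(\beta_i(s_i-1)-u\big)x_i,\qquad (\beta_1,\beta_2,\beta_3)=(1,1,k).
$$
The quantity $H_i=x_i+s_i-1-\log s_i$ satisfies $\dot H_i=-ux_i$. When $s_i\ge1$, it is the peak that group $i$ would reach without further control.

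Take $s_1^0=s_2^0=3$, and note that $2-\log3=0.9013\ldots$ Fix $0<x_1^0\le\min\{10^{-6},\delta/3\}$. Let $L$ be large, and take $x_2^0=e^{-\xi}$ with $\xi\ge\sqrt L$. Let $s_3^0=S>1$ solve $S-1-\log S=L+1$, and take $x_3^0=e^{-k(S-1)}$.

We compare two strategies. Strategy A is the threshold strategy. Strategy B applies $u=0.1$ on $[0,\tfrac12]$ and follows the threshold rule afterwards.

*The fast wave.* Let $k\to\infty$ with the other parameters fixed. Under either strategy the load first reaches $1$ at time $1+O(1/k)$, with $H_3=L+1+o(1)$. Let $a<10^{-3}$ be the limiting value of $x_1+x_2$ at that moment.

Rescale time by $k$, and measure $U$ from that moment. By continuous dependence, the system converges on bounded intervals to one in which $s_1,s_2$ are constant and $x_1+x_2=ae^{-U}$. In this system $x_3=1-ae^{-U}$ until $s_3=1$, when $H_3=x_3$. Integrating $dH_3=-x_3\,dU$ gives $U=L+a$.

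After that, $x_3$ decays at a rate of order $k$. So in the limit, groups 1 and 2 receive an isolation impulse of size $L+a$ at time $1$.

*The slow waves.* In this limit, let $\sigma_A$ and $\sigma_B$ be the values of $s_1(1)-1$ under the two strategies. They do not depend on $L$ or $\xi$. The scalar form of (6) gives $1<\sigma_A<\sigma_B<2$. After the impulse, $H_1$ and $H_2$ lie in $(0.9,0.91)$.

An uncontrolled group with $\beta_i=1$, starting from $s\in[2,3]$ and a small $x$, peaks after a time $(s-1)^{-1}\log(1/x)+O(1)$. It exceeds $0.01$ only within a bounded time of its peak. Without further control, the peak times are therefore
$$
T_1^A=\frac{L}{\sigma_A}+O(1),\qquad T_1^B=\frac{L}{\sigma_B}+O(1),\qquad T_2^A,\ T_2^B=\frac{L+\xi}2+O(1),
$$
with errors bounded independently of $L$ and $\xi$.

For large $L$, the intermediate value theorem provides $\xi\ge\sqrt L$ with $T_1^A=T_2^A$. Then the uncontrolled continuation of A has a load above $1.8$. Under B the two peaks are separated by a time of order $L$, so the load stays below $0.95$.

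Fix such $L$ and $\xi$, and then a large $k$. Apply Lemma 1(b,c) and (5) from time $2$ on. They show that A must spend at least $\log1.8>0.58$ more, by some finite time. Strategy B spends nothing more. Thus A costs more than $L+0.5$, and B costs less than $L+0.1$.

*Coupling.* Choose a time $T$ by which A has spent more than $L+0.5$ and at which all $s_i<1$ under B. Add a small positive number to every entry of the transmission matrix. By continuous dependence, both cost inequalities persist on $[0,T]$. Under strategy B the column sums of $A(w)$ are negative from $T$ on, so no later isolation occurs.

Finally, take $\bar u$ larger than every column sum of $A(0)$. Then both strategies are feasible and Assumption 1 holds. ∎

The number $\delta$ in Theorem 1 must therefore depend on the model, even for three SIR groups.

## 7 Conclusion

We solved the threshold-constrained isolation problem exactly for strongly connected multigroup, multistage epidemics with a small threshold and a small seed. The optimal rule is the same for all these models, so it can be followed without identifying any of them. With imperfect reports, the only leading-order price of feasibility is the factor $e^{2\nu}$ set by the reporting error.

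Two limitations remain. The constant $\delta$ comes from Grönwall estimates, and we have not computed it for calibrated networks. The proof also relies on a time-invariant model without reinfection, in which isolation removes all infected compartments at the same rate. Targeted isolation and stage-dependent test sensitivity let the control steer the infection profile directly, and they will need a different argument.
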